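# No Scalable Insurance: Jobs of Unbounded Depth on M Clusters Need Nearly Logarithmic Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

An analytics job in a cloud-edge system passes through many stages, and different stages prefer different clusters. For such jobs, the PingAn scheduler of Wang, Qian and Lu is stated to achieve a bounded competitive ratio in the sum of flowtimes at speed $1+\varepsilon$. We ask what speed a guarantee of this kind requires on $M$ clusters, when the ratio may depend on the system but not on the number or depth of the jobs.

For randomized schedulers that see only ready tasks, the answer is $\Theta(\log M)$. Every speed below $H_M=1+\frac12+\dots+\frac1M$ gives an unbounded ratio, so four clusters rule out all $\varepsilon\in(0,1)$. Seeing each whole job on arrival helps little: speed $\Omega(\log M/\sqrt{\log\log M})$ remains necessary, even for chains of tasks that are each tied to one cluster. Conversely, if copies can be preempted, moved and time-shared without loss, sharing by random weights has a bounded expected ratio at speed $O(\log M)$. This holds with cross-cluster copying, bandwidth limits and arbitrary precedence inside jobs.

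## 1 Introduction

Geo-distributed analytics keeps computation near its data. The tasks of one job are therefore spread over several clusters, and an iterative job may return to the same clusters many times. PingAn [1] schedules such jobs online and insures their tasks by running copies across clusters. It uses no knowledge of a job beyond its current progress, and it admits arbitrary precedence constraints. Its main theorem states a competitive ratio that depends only on $\varepsilon$, at speed $1+\varepsilon$ for $0<\varepsilon<1$. An algorithm with such a guarantee is called *scalable*.

Scalable algorithms exist for multi-stage jobs on identical processors, and for single-stage jobs on heterogeneous machines. However, the two features interact badly. An offline schedule can fit the stages of a long job into the gaps left by shorter jobs. A scheduler that is out of step with those gaps must send the long job through whichever cluster is busiest. This loss recurs at many time scales, and the losses add up.

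For a scheduler that sees only ready tasks, hidden dependencies are enough to put it out of step. A scheduler that sees whole jobs is harder to defeat, because it can use its speed to run ahead of the offline schedule. We overcome this with *keyed* work, which fits the gaps during one time interval and is costly both before and after it. Running ahead then has a price, while waiting for the right interval exposes a job to the risk of falling permanently behind.

The paper makes three contributions:

- We show that a randomized scheduler seeing only ready tasks needs speed at least $H_M$ for any bounded ratio, and $\Omega(\log M)$ even on chains. So no scheduler with PingAn's information has the job-independent guarantee stated in [1].
- We show that every randomized online scheduler needs speed $\Omega(\log M/\sqrt{\log\log M})$, even if it sees whole jobs. The instances are ordinary preemptive job shops in which a job may revisit machines.
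- We give a scheduler that sees only ready tasks and has a bounded expected ratio at speed $O(\log M)$, given lossless preemption, migration and time-sharing. Thus the first bound is tight up to a constant factor, and the second up to $O(\sqrt{\log\log M})$.

The hard jobs are extremely deep. Our lower bounds do not exclude ratios that depend on the number of tasks in a job.

## 2 Related Work

**Multi-stage jobs in one cluster:** Speed augmentation is due to Kalyanasundaram and Pruhs [2]. On identical processors, scalable algorithms are known for phases with speed-up curves [3] and for DAG jobs [4, 5]. Xu and Lau [6] study task cloning in one cluster, and PingAn builds on their analysis. These works treat all processors as interchangeable.

**Single-stage jobs on heterogeneous resources:** Unrelated machines and several generalizations admit scalable algorithms [7, 8, 9]. In polytope scheduling [10], each job has one fixed demand vector over $D$ resources. Jäger, Lindermayr and Zondervan [11] obtain ratio 4 there at speed $O(\log D)$. They also show that ratio $\kappa$ at speed $s$ requires $\kappa s^2=\Omega(\log D)$, even with randomization and known sizes.

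That lower bound is finite on each fixed system. We let demands change along a job and obtain an unbounded ratio on a fixed system. Our algorithm handles changing demands at the same order of speed as theirs, with a much larger ratio.

**Hidden precedence constraints:** With $K$ resource types, He, Sun and Hsu [12] and He, Liu and Sun [13] prove makespan lower bounds of about $K+1$ for schedulers without lookahead. These bounds are also finite on each fixed system. Agrawal et al. [14] prove lower bounds for maximum flowtime on identical processors at unit speed.

Section 4.1 borrows the device of hidden critical tasks from this line of work, and nested machine sets from Azar, Naor and Rom [15]. Hidden tasks cannot defeat a scheduler that sees whole jobs, which is why Sections 4.2 and 4.3 are needed. Our algorithm draws on random delays [16] and virtual time [17], and its analysis uses an inequality of Fefferman and Stein [18].

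## 3 System Model and Threshold Problem

### 3.1 Clusters and Insurance Plans

A system has $M$ clusters with at most $m$ slots each. The slots, ingress bandwidth and egress bandwidth of the clusters form $d\le 3M$ resources, each normalized to capacity 1. As in the analysis of [1], time is continuous and clusters do not fail.

Job $j$ arrives at time $r_j$ and is a finite DAG of tasks. A task is *ready* once its job has arrived and its predecessors have finished.

Each task has a finite menu of *plans*, which say how many copies run in each cluster. Plan $\pi$ has a demand vector $c_\pi\in[0,1]^d$ and a duration $D_\pi>0$. In [1], $D_\pi$ is the data size divided by the expected maximum rate of the copies; we allow arbitrary values. Every plan uses a slot, so $\|c_\pi\|_\infty\ge 1/m$.

At any moment, a ready task may run one plan at an intensity $\lambda\in[0,1]$, which gives its copies a $\lambda$ share of their slots and bandwidth. The task then consumes $\lambda c_\pi$. At speed $s$, a fraction $s\lambda/D_\pi$ of it is completed per unit time. The total consumption of each resource must be at most 1. Plans and intensities may change without loss of progress.

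### 3.2 Formulation

The cost of a schedule is $\sum_j(C_j-r_j)$, where $C_j$ is the completion time of job $j$. Let ALG be the online cost at speed $s$, and OPT the offline optimum at speed 1. A scheduler has a *bounded ratio* if $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ is bounded over all finite job sequences on the given system. Inputs are fixed before the scheduler's random choices.

A *blind* scheduler learns a task and its plans when the task becomes ready. PingAn is blind. A *clairvoyant* scheduler learns the entire job on arrival. The problem is to find the least speed that permits a bounded ratio.

**Pinned tasks:** All our lower bounds use one slot per cluster and no bandwidth limits. Each task is *pinned*: its only plan is one copy in its home cluster. We call its duration its *work*.

Slow remote copies would change little. If each remote copy adds at most $\eta$ times the home rate, the tasks of one home cluster progress at total rate at most $s(1+M\eta)$. A scheduler of that speed can simulate this progress locally, so the bounds lose at most a factor $1+M\eta$.

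Each lower bound gives a finitely supported distribution of inputs, with a parameter $n$, on a fixed system. As $n\to\infty$, OPT stays bounded on all these inputs while $\mathbb E[\mathrm{ALG}]\to\infty$. By averaging, the ratio is unbounded on individual inputs.

## 4 Hard Workloads

### 4.1 Hidden Critical Tasks

An *episode of level $h$* is a time interval together with a set $A$ of $h$ clusters. We start from the interval $[0,1]$ and all $M$ clusters.

Each episode is cut into $n^2$ equal *periods*. A job arrives at the start of each of the first $n^2-n$ periods, and its work equals the period length $P$. If $h\ge2$, every period is further cut into $h$ equal parts, one for each $a\in A$. The part for $a$ is an episode with set $A\setminus\{a\}$.

The episodes of level 1 partition $[0,1]$. Let $\beta$ be their number. During each of them, its single cluster is called *hot*.

A job of level $h$ has $2\beta nh$ layers of equal work, whose home clusters cycle through $A$. Each layer has $q^2$ identical tasks, where $q$ is $M$ times the total number of jobs. In each layer but the last, an independent uniformly random set of $q$ tasks is *critical*. These are the predecessors of every task in the next layer.

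**Theorem 1.** *On $M$ single-slot clusters with DAG jobs of pinned tasks, every randomized blind scheduler of speed $s<H_M$ has an unbounded ratio.*

*Proof.* See Appendix A.1. ∎

Since $H_2=3/2$, two clusters exclude a scalable blind scheduler. Since $H_4>2$, four clusters exclude the whole range of speeds considered in [1].

### 4.2 Keyed Visits

We now use only chains. The construction starts from a *timetable*, which describes a single time scale.

A timetable covers $n$ unit intervals called *ticks*, and it may be random. Its jobs are chains of two kinds of elements:

- *checkpoints*, which are tasks pinned to one of $\Gamma$ checkpoint clusters;
- *visits*, which are placeholders for one unit of work, at most $V$ per job.

Each visit has its own *key* in $\{1,\dots,n\}$ and is assigned its own tick. That tick takes the key of the visit, and unassigned ticks have key 0. We require:

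1. All jobs arrive by time $n-\sqrt n$.
2. If every visit is executed during its tick, the checkpoints can be scheduled at unit speed so that all jobs finish by time $n$, at total cost at most $Bn$.

The constants $\Gamma$, $V$ and $B$ do not depend on $n$.

**Systems:** A system of order 0 is one *main* cluster. A system of order $h$ consists of four systems $X_0,X_1,Y_0,Y_1$ of order $h-1$, together with $W=2\cdot4^{h-1}$ private sets of $\Gamma$ checkpoint clusters. By induction, a system of order $L$ has $4^L$ main clusters and
$$4^L(1+L\Gamma/2)\tag{1}$$
clusters in all.

**Blocks:** A *block* of order $h$ is a workload for a system of order $h$, and it can be scaled to any time interval. It also designates $2^h$ main clusters as *hot* at each moment. A block of order 0 has no jobs, and its cluster is always hot.

For $h\ge1$, choose an integer $\beta$ such that every block of order $h-1$ splits into at most $\beta$ intervals with a constant hot set. Put $Q=4\beta n^2$. A block of order $h$ on $[0,n]$ is built as follows.

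a) Run $W$ copies of the timetable, called *lanes*, each on its own checkpoint clusters. All lanes share one assignment of keys to ticks.

b) Cut a tick of key $\kappa$ into $Q^{\kappa+1}$ equal *$X$-pieces*. In each piece, place an independent block of order $h-1$, alternately on $X_0$ and on $X_1$, starting with $X_0$.

c) Cut the same tick into $Q^{n+1-\kappa}$ equal *$Y$-pieces*, and fill them likewise using $Y_0$ and $Y_1$.

d) At each moment, two sub-blocks are running. Their hot clusters are the hot clusters of the block. The $W$ main clusters of the other two subsystems are *free*.

e) Replace each visit of key $\kappa$ by a chain. Cut a tick of that key into $Q^{n+1}$ equal steps. For each step, the chain has one task of work $Q^{-(n+1)}/W$ on each cluster that is free in that step. Lane $w$ takes these clusters in a fixed cyclic order, starting from the $w$-th.

The chain in (e) depends on the key and the lane, but not on the position of the tick. The key of a tick affects only jobs that arrive during that tick.

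A scheduler *meets* a visit if it does a positive amount of the visit's work during its tick. Otherwise it *misses* the visit. In any tick with another key, either the $X$-pieces or the $Y$-pieces are much longer than the visit's own. A missed visit therefore cannot avoid the hot clusters, whether it runs early or late.

**Proposition 2.** *Fix $L$ and let the input be a block of order $L$. Suppose a scheduler misses, in expectation, at least $(\varphi-o(1))n$ visits in every lane of every block, conditionally on the choices of the enclosing blocks. If its speed is below $\varphi L/4$, its ratio is unbounded.*

*Proof.* See Appendix A.2. ∎

### 4.3 Timetable Design

**Decoy timetable:** Fix $K\ge2$. At each integer time $i\ge0$ with $i+K\le n-\sqrt n$, release $K$ jobs. They start with identical unit checkpoints on cluster $i\bmod K$. One job, chosen uniformly and independently for each time and lane, continues with a visit of key $i+1$ and tick $[i+1,i+2]$. The others end after their checkpoint.

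**Cohort timetable:** Here the jobs are deterministic, and only their ticks are random. Fix $K\ge2$ and $T\ge1$, and write $[K]=\{1,\dots,K\}$. Group the ticks into *frames* of $\Pi=(T+1)K^T$ ticks. Index the ticks of a frame by pairs $(r,y)$ with $0\le r\le T$ and $y\in[K]^T$. Define
$$R_T=1,\qquad e_r=KR_r,\qquad R_{r-1}=R_r+Ke_r+1\qquad(r=T,\dots,1).$$

For every $i\ge0$ with $(i+R_0)\Pi\le n-\sqrt n$, a *cohort* arrives at the start of frame $i$. It has one job for each name $x\in[K]^T$, of the form
$$\text{visit }0,\ \text{checkpoint }1,\ \text{visit }1,\ \dots,\ \text{checkpoint }T,\ \text{visit }T.$$
The visits receive distinct keys in a fixed way.

The jobs of a cohort that share $x_1\dots x_{r-1}$ form a *group of round $r$*. The letter $x_r$ splits it into $K$ *subgroups*. The group's $r$-th checkpoints are pinned to a cluster named $(i\bmod R_0,\ x_1\dots x_{r-1})$. They have equal work, adding up to $e_r$ frames per subgroup.

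Every group draws an independent uniform ranking of its subgroups. For a given job, let $\rho_r\in[K]$ be the rank of its subgroup in round $r$. Its visit $r$ is assigned the tick $(r,\ \rho_1\dots\rho_r\,x_{r+1}\dots x_T)$ of frame
$$f_r=i+\sum_{l=1}^{r}(\rho_le_l+1).\tag{2}$$

The time scales shrink rapidly from round to round. When the scheduler learns which subgroup ranks first, too little time remains to repair a delay at that subgroup's checkpoint.

**Proposition 3.** *Both constructions are timetables, with $\Gamma=K$ and $\Gamma\le K^{4T}$ respectively. At speed $s$, the hypothesis of Proposition 2 holds*

*(a) with $\varphi=1/2$ for blind schedulers on the decoy timetable, if $K\ge4s$;*

*(b) with $\varphi=\dfrac{3T}{8(K+T+1)}$ for clairvoyant schedulers on the cohort timetable, if $K\ge12s$.*

*Proof.* See Appendix A.3. ∎

**Theorem 4.** *Consider chains of pinned tasks on $M$ single-slot clusters. A bounded ratio requires speed $\Omega(\log M)$ for randomized blind schedulers, and speed $\Omega(\log M/\sqrt{\log\log M})$ for randomized clairvoyant schedulers.*

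*Proof.* See Appendix A.4. ∎

## 5 Random-Weight Insurance

### 5.1 Algorithm Design

We return to the full model of Section 3.1. The *volume* of a task is $v=\min_\pi D_\pi\|c_\pi\|_1$, the least total resource-time that completes it. The *cost vector* of plan $\pi$ is $a=D_\pi c_\pi/v$. It gives the resource-time used per unit of volume, and $\|a\|_1\ge1$.

> **Algorithm 1: Random-Weight Insurance**
>
> 1. When job $j$ arrives, draw $u_j$ independently and uniformly from $[1,2]$.
> 2. Run the tasks of each job one at a time. Always take the task that became ready first, breaking ties by a fixed rule.
> 3. At every arrival or task completion, choose plans and intensities so that each alive job $j$ completes volume at rate $u_j/g$, with $g>0$ as small as possible.

Step 3 is a finite optimization:
$$sg=\min_{\text{plans}}\ \max\Big\{\Big\|\sum_j u_ja_j\Big\|_\infty,\ \max_j\frac{u_jD_{\pi_j}}{v_j}\Big\}.\tag{3}$$
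The first term enforces the capacities, and the second keeps intensities at most 1. We make no claim about the running time of this step.

### 5.2 Analysis

The random weights turn each job's demand into a time average. We control these averages with the maximal function $f^*(t)=\sup_{I\ni t}\frac1{|I|}\int_If$, where $I$ ranges over intervals. The next statement is a consequence of the Fefferman–Stein inequality [18].

**Proposition 5.** *For nonnegative $f_1,\dots,f_d\in L^2(\mathbb R)$,*
$$\Big\|\sum_kf_k^*\Big\|_2\le A_d\Big\|\sum_kf_k\Big\|_2,\qquad A_d=100(2+\ln d).$$

*Proof.* See Appendix A.5. ∎

**Theorem 6.** *In the model of Section 3.1, Algorithm 1 is blind. At speed $64A_d=O(\log 2M)$, it satisfies*
$$\mathbb E[\mathrm{ALG}]\le O\big(M^4(m^2+\log M)\big)\cdot\mathrm{OPT}.$$

*Proof.* See Appendix A.6. ∎

## 6 Conclusion

On $M$ clusters, the speed needed for a flowtime guarantee independent of the jobs is $\Theta(\log M)$ for randomized schedulers that see only ready tasks. Full knowledge of arriving jobs saves at most a factor $O(\sqrt{\log\log M})$. It remains open whether that saving is possible, and how far the ratio in Theorem 6 can be reduced at the same speed.

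## Appendix A

Throughout, *hot work* means work that the online scheduler performs on a cluster while that cluster is hot.

### A.1 Proof of Theorem 1

**Offline cost.** First ignore precedence. Run each job on cluster $a$ during the part of its period that belongs to $a$. A job of level 1 runs throughout its period. Jobs running at the same time use distinct clusters, and each level costs at most 1.

To restore precedence, pause this schedule whenever an arrived job has unfinished critical tasks, and run those tasks in layer order. Their total work is at most $M/q$, so no job is delayed by more than that. By the choice of $q$, $\mathrm{OPT}\le M+1$.

**Overdue tasks.** Call a task *overdue* if the online scheduler finishes it after the next layer of its job has appeared.

Fix a layer, the scheduler's random bits, and all other critical sets. Order the layer's tasks by their completion in the hypothetical run where all of them are critical, breaking ties arbitrarily. The real run agrees with that run until the last truly critical task finishes. The expected number of positions after the last element of a uniform $q$-subset of $q^2$ positions is $(q^2-q)/(q+1)<q$.

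Thus at most a $1/q$ fraction of the work is overdue in expectation. The expected overdue work is at most $M/q$.

**Hot work.** Consider a job of level $h$ and work $P$ that finishes within its episode. Give each layer the interval from its appearance to that of the next layer. The last interval ends when the job finishes. Every task that is not overdue is processed within its layer's interval.

At most $\beta$ of these intervals cross a boundary between episodes of level 1. Those inside one such episode belong to consecutive layers. If there are $\nu$ of them, at least $\nu/h-1$ are on the hot cluster, since that cluster belongs to the job's set $A$. So at least
$$\frac{2\beta nh-\beta}{h}-\beta\ \ge\ 2\beta(n-1)$$
layers are on a cluster that is hot throughout their interval. Their work is at least $(1-1/n)P/h$, and all of it is hot work or overdue.

The jobs of each level have total work $1-1/n$. A job unfinished at the end of its episode has flowtime at least $nP$, so such jobs have total work at most $\mathrm{ALG}/n$. The hot work in $[0,1]$ is at most $s$. Therefore
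$$s\ \ge\ \Big(1-\frac1n\Big)^2H_M-\frac{\mathbb E[\mathrm{ALG}]}{n}-\frac Mq.$$
Since $q\to\infty$ with $n$, any $s<H_M$ forces $\mathbb E[\mathrm{ALG}]=\Omega(n)$. ∎

### A.2 Proof of Proposition 2

Scale the block of order $L$ to $[0,1]$. The blocks of order $h$ then have total length $2^{L-h}$. A cluster that is hot in any of them is also hot in the outermost block.

**Offline cost.** Execute each visit during its tick. The $W$ lanes use different cyclic shifts, so they occupy different clusters at each moment. They use only free clusters, so they do not conflict with sub-blocks. By timetable condition 2, a block of length $\ell$ finishes its own jobs within its interval, at cost at most $WB\ell$. Hence OPT is bounded independently of $n$.

**The price of a miss.** Consider a block of order $h$, and measure time and work in its ticks. Fix a visit of key $\kappa$ in one lane, and a tick of key $\kappa'<\kappa$.

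Divide the visit's chain into sections of work $2Q^{-(\kappa+1)}$, each corresponding to two consecutive $X$-pieces of its own tick. Each main cluster of $X_0\cup X_1$ is free in exactly one of those two pieces. It therefore receives exactly a $1/(2W)$ share of each section.

The tick of key $\kappa'$ splits into at most $\beta Q^{\kappa'+1}\le\beta Q^\kappa$ intervals on which the $2^{h-1}$ hot clusters in $X_0\cup X_1$ stay fixed. Suppose the scheduler does work $z$ on the visit during one such interval. This work is a contiguous part of a chain, so complete sections make up at least $z-4Q^{-(\kappa+1)}$ of it. The resulting hot work is at least
$$\frac{2^{h-1}}{2W}\big(z-4Q^{-(\kappa+1)}\big).$$
Over the whole tick, the subtracted terms inside the parentheses add up to at most $4\beta/Q=1/n^2$. For $\kappa'>\kappa$, the same argument applies to the $Y$-pieces.

Summing over the ticks, a visit that is missed but finished within the block yields hot work at least
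$$\frac{2^{h-2}}{W}\Big(1-\frac1n\Big).\tag{4}$$

**Summation.** Return to the scale $[0,1]$. Adding (4) over all missed visits in the $W$ lanes of a block of length $\ell$ gives at least $2^{h-2}(\varphi-o(1))\ell$ in expectation. Each order $h$ thus contributes $2^{L-2}(\varphi-o(1))$.

We must deduct the visits that are not finished within their block. A job with such a visit has flowtime at least $\sqrt n$ ticks, by condition 1. It has at most $V$ visits, and (4) is at most one tick. So the deduction is at most $V\cdot\mathrm{ALG}/\sqrt n$.

The total hot work is at most $2^Ls$, which gives
$$2^Ls\ \ge\ 2^L\,\frac{(\varphi-o(1))L}{4}-\frac{V\,\mathbb E[\mathrm{ALG}]}{\sqrt n}.$$
If $s<\varphi L/4$, then $\mathbb E[\mathrm{ALG}]=\Omega(\sqrt n)$. ∎

### A.3 Proof of Proposition 3

Both constructions satisfy condition 1 and have $n-o(n)$ visits, at most $n$ in all. We index the random choices of sub-blocks by tick, side and piece number. They can then be fixed independently of the assignment of keys to ticks.

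**Part (a).** Offline, run the checkpoint of the chosen job first, followed by the other $K-1$. This meets condition 2 with $B=K^2$.

Fix the scheduler's random bits and every choice except the chosen job at time $i$ in one lane. In the hypothetical run where none of these $K$ jobs continues, at most $2s$ of their checkpoints finish by time $i+2$. A blind scheduler follows that run until the chosen checkpoint finishes. It therefore meets the visit with probability at most $2s/K\le1/2$.

**Part (b): feasibility.** The index of a tick determines $r$ and $\rho_1,\dots,\rho_r$. Its frame then determines the cohort, by (2). Given the rankings, the index also determines the name. So distinct visits have distinct ticks.

Starting at the end of frame $f_{r-1}$, a group's cluster serves its subgroups in rank order. The subgroup of rank $\rho_r$ finishes exactly when frame $f_r$ starts. The recursion gives
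$$R_r=1+\sum_{l>r}(Ke_l+1),$$
so every job's last tick ends within $R_r$ frames of the start of its frame $f_r$.

In particular, a cohort finishes within $R_0$ frames, before its checkpoint clusters are reused. Condition 2 holds with $B=K^TR_0$. Also, $R_{r-1}=(K^2+1)R_r+1\le K^3R_r$. A cohort has at most $K^T$ groups, so $\Gamma\le K^TR_0\le K^{4T}$.

**Part (b): one round.** Fix a lane, and measure time in frames. Say that a job is *lost in round $r$* if the scheduler meets its visit $r-1$ and misses all of its visits $r,\dots,T$. A job is lost in at most one round.

Fix a group of round $r$, with $N$ jobs per subgroup. Fix the scheduler's random bits and every choice except this group's ranking. Let $t_0$ be the start of frame $f_{r-1}$, which is common to the group, and put $t_1=t_0+e_r+1$.

The ranking affects no tick before $t_1$. It does not affect the descriptions of the block's own jobs in any lane. Hence the input and the online schedule before $t_1$ are independent of the ranking.

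Let $S$ be the set of jobs in the group whose visit $r-1$ is met. This set is determined before $t_1$. Checkpoint $r$ of a job in $S$ cannot start before $t_0$. So these checkpoints receive work at most $s(e_r+1)\le2se_r$ before $t_1$.

The subgroup of rank 1 is uniform. In expectation, it contains $|S|/K$ jobs of $S$, and they have received checkpoint work at most $2se_r/K$. During $[t_1,t_1+R_r]$ they receive at most $sR_r=se_r/K$ more. Each checkpoint needs work $e_r/N$. In expectation, therefore, at most $3sN/K$ of these jobs pass the checkpoint by time $t_1+R_r$.

All ticks of this subgroup have ended by then, so its other jobs in $S$ are lost. The expected lost fraction of the group is thus at least
$$\frac{|S|-3sN}{K\cdot KN}\ \ge\ \frac1K\Big(\frac{|S|}{KN}-\frac14\Big).\tag{5}$$

**Part (b): all rounds.** Take a uniformly random job of a cohort. Let $\mu_r$ be the probability that its visit $r$ is missed, and put $\mu=\sum_{r=0}^T\mu_r$.

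Averaging (5), the job is lost in round $r$ with probability at least $(3/4-\mu_{r-1})/K$. These events are disjoint, and a job lost in a round $r\le t$ misses visit $t$. Hence
$$\mu_t\ \ge\ \frac{3t/4-\mu}{K}\qquad(0\le t\le T).$$
Summing over $t$ gives $K\mu\ge(T+1)(3T/8-\mu)$. The expected fraction of visits missed is therefore
$$\frac{\mu}{T+1}\ \ge\ \frac{3T}{8(K+T+1)}.\qquad∎$$

### A.4 Proof of Theorem 4

Let $M$ be large and put $L=\lfloor\frac14\log_2M\rfloor$. If $\Gamma\le2^L$, then (1) is at most $16^L\le M$, and any remaining clusters are left unused. A faster scheduler can simulate a slower one, so it suffices to exclude one speed in each case.

For blind schedulers, take $s=L/9$ and the decoy timetable with $K=\lceil4s\rceil\le2^L$. Then $\varphi L/4=L/8>s$.

For clairvoyant schedulers, take the cohort timetable with
$$T=\Big\lfloor\frac{L}{4\log_2L}\Big\rfloor,\qquad s=\frac{\sqrt{LT}}{20},\qquad K=\lceil12s\rceil.$$
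For large $L$ we have $K\le L$ and $T+2\le s$. Thus $\Gamma\le L^{4T}\le2^L$ and $K+T+1\le13s$. It follows that
$$\frac{\varphi L}{4}\ \ge\ \frac{3LT}{416\,s}=\frac{1200}{416}\,s>s.$$
Here $s=\Theta(\log M/\sqrt{\log\log M})$. Propositions 2 and 3 complete both cases. ∎

### A.5 Proof of Proposition 5

We include the standard argument in order to track the dependence on $d$. Let $f,w\ge0$.

Every compact subset of $\{f^*>\lambda\}$ is covered by finitely many intervals on which $f$ averages more than $\lambda$, with no point in more than two of them. Each such interval $I$ satisfies $\int_Iw\le\lambda^{-1}\int_Ifw^*$. Therefore
$$\int_{\{f^*>\lambda\}}w\le\frac2\lambda\int fw^*.$$

Apply this to $f\mathbf 1_{\{f>\lambda/2\}}$ at level $\lambda/2$, and integrate against $r\lambda^{r-1}d\lambda$. For every $r>1$, we obtain
$$\int(f^*)^rw\ \le\ \frac{2^{r+1}r}{r-1}\int f^rw^*.\tag{6}$$
With a constant weight, (6) shows that the maximal operator has norm at most 4 on $L^q$ for $2\le q<\infty$.

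Now take $r=1+1/(2+\ln d)\le3/2$, and let $q\in(2,4]$ be the exponent conjugate to $2/r$. Put $F=\sum_kf_k$, so that $\sum_kf_k^r\le F^r$. If $\|w\|_q=1$, then (6) and Hölder's inequality give
$$\int w\sum_k(f_k^*)^r\ \le\ \frac9{r-1}\int F^rw^*\ \le\ \frac{36}{r-1}\|F\|_2^r.$$
By duality,
$$\Big\|\Big(\sum_k(f_k^*)^r\Big)^{1/r}\Big\|_2\le36(2+\ln d)\|F\|_2.$$
Finally, $\sum_kf_k^*\le d^{1-1/r}\big(\sum_k(f_k^*)^r\big)^{1/r}$, where $d^{1-1/r}\le e$ and $36e<100$. ∎

### A.6 Proof of Theorem 6

Fix any unit-speed reference schedule. Write OPT for its cost and $C_j^O$ for its completion times. Let $\Omega^O$ be the set of times at which it has an alive job, so that $|\Omega^O|\le\mathrm{OPT}$.

**Reference plans.** The order in which Algorithm 1 runs the tasks of job $j$ depends only on that job. Lay out their volumes in this order on an interval $[0,p_j)$.

The reference schedule processes almost every point $x$ of this interval at some time $t_j(x)$, using a plan with cost vector $a_j(x)$. Its capacity constraints imply, for each resource $k$ and each function $\psi\ge0$,
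$$\sum_j\int a_{jk}(x)\,\psi(t_j(x))\,dx\le\int_{\Omega^O}\psi(t)\,dt.$$
Taking $\psi=1$ and summing over $k$ gives $\sum_jp_j\le d\cdot\mathrm{OPT}$.

Wherever $\|a_j(x)\|_1>d$, substitute a plan that attains the task's volume. Call the resulting cost vector $b_j(x)$, and set it to zero outside $[0,p_j)$. Then $b_{jk}\le d$ and $b_{jk}\le a_{jk}+\|a_j\|_1/d$. Consequently
$$\sum_j\int b_{jk}(x)\,\psi(t_j(x))\,dx\le2\int_{\Omega^O}\psi(t)\,dt.\tag{7}$$
The functions $b_j$ do not depend on the random weights.

**Virtual time.** Call a time *idle* if it lies in $\Omega^O$ and the algorithm has no alive job. Set $g=1$ at idle times. Let a clock $\tau$ advance at rate $1/g$ whenever either schedule has an alive job, and stop otherwise.

Regard $g$ as a function of $\tau$, equal to zero outside the clock's range. Then $dt=g\,d\tau$ while the clock runs. Put $G=\int g^2\,d\tau$, which is finite.

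Let $\tau_j=\tau(r_j)$. This value depends only on the weights of earlier jobs. While job $j$ is alive, its position is $u_j(\tau-\tau_j)$.

Every cost vector has $\ell_1$-norm at least 1. By (3), the number of alive jobs is therefore at most $sdg$, and
$$\mathrm{ALG}\le sd\,G.\tag{8}$$

Define the load under the reference plans, and its averaged version:
$$\Lambda_k(\tau)=\sum_ju_jb_{jk}\big(u_j(\tau-\tau_j)\big),\qquad \bar\Lambda_k(\tau)=\sum_j\int_1^2u\,b_{jk}\big(u(\tau-\tau_j)\big)\,du.$$
Both vanish outside $U=\bigcup_j[\tau_j,\tau_j+p_j)$.

The plans defining $b_j$ are candidates in (3). They satisfy $D_\pi/v=\|b_j\|_\infty/\|c_\pi\|_\infty\le dm$. So almost everywhere
$$sg\ \le\ s\mathbf 1_{\rm idle}+\|\Lambda\|_\infty+2dm\mathbf 1_U\ \le\ s\mathbf 1_{\rm idle}+2\|\bar\Lambda\|_\infty+Y,\tag{9}$$
where
$$Z=\max_k\frac{(\Lambda_k-2\bar\Lambda_k)^+}{2d},\qquad Y=2d(Z+m\mathbf 1_U).$$

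**Bounding the averaged load.** Fix all weights. Let $f_k(\tau)=g(\tau)$ if $k$ is the first maximizer of $\bar\Lambda_k(\tau)$, and let $f_k(\tau)=0$ otherwise. Then $\sum_kf_k=g$. A change of variables gives
$$\int g\|\bar\Lambda\|_\infty\,d\tau=\sum_{j,k}\int_0^{p_j}b_{jk}(x)\int_1^2f_k(\tau_j+x/u)\,du\,dx.$$
Split the outer integral at $\alpha_j=\tau(C_j^O)-\tau_j$.

For job $j$, the part with $x\le\alpha_j$ is at most
$$d\int_1^2u\int_0^{\alpha_j/u}g(\tau_j+y)\,dy\,du\ \le\ \tfrac32\,d\,(C_j^O-r_j).$$

If $x>\alpha_j$, the interval $[\tau_j,\tau_j+x]$ contains $\tau(t_j(x))$. The density of $x/u$ is at most $4/x$, so
$$\int_1^2f_k(\tau_j+x/u)\,du\le\frac4x\int_{\tau_j}^{\tau_j+x}f_k\le4f_k^*\big(\tau(t_j(x))\big).$$
By (7), these parts add up to at most $8\int g\sum_kf_k^*\,d\tau$. The Cauchy–Schwarz inequality and Proposition 5 bound this by $8A_dG$. Thus
$$\int g\|\bar\Lambda\|_\infty\,d\tau\le8A_dG+\tfrac32\,d\cdot\mathrm{OPT}.\tag{10}$$

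**Bounding the fluctuations.** Fix $\tau$ and expose the weights in order of arrival. Job $j$'s term in $\Lambda_k(\tau)$ lies in $[0,2d]$. Its conditional mean, given the earlier weights, is its term in $\bar\Lambda_k(\tau)$. Since $e^y\le1+2y$ on $[0,1]$, the exponentials of the partial sums of $(\Lambda_k-2\bar\Lambda_k)/(2d)$ form a supermartingale.

This supermartingale stays at 1 until the first job with $\tau\in[\tau_j,\tau_j+p_j)$. Whether $j$ is that job is determined before $u_j$ is exposed. Hence
$$\mathbb E\big[e^{(\Lambda_k-2\bar\Lambda_k)/(2d)}\,\mathbf 1_{\tau\in U}\big]\le\Pr[\tau\in U].$$
Markov's inequality and a union bound give, for $z\ge0$,
$$\Pr[Z>z]\le\min(1,de^{-z})\Pr[\tau\in U].$$
So $\mathbb E[Z^2]\le(2+\ln d)^2\Pr[\tau\in U]$. Since $|U|\le\sum_jp_j\le d\cdot\mathrm{OPT}$,
$$\mathbb E\int Y^2\,d\tau\le8d^3\big(m^2+(2+\ln d)^2\big)\mathrm{OPT}.\tag{11}$$

**Combining the bounds.** Multiply (9) by $g$ and integrate. The total idle time is at most OPT. Using (10) and $gY\le sg^2/4+Y^2/s$, we get
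$$sG\le(s+3d)\mathrm{OPT}+16A_dG+\frac s4G+\frac1s\int Y^2\,d\tau.$$
At $s=64A_d$, the two terms in $G$ on the right add up to $sG/2$. By (8) and (11),
$$\mathbb E[\mathrm{ALG}]\le\Big(2d(s+3d)+\frac{16d^4\big(m^2+(2+\ln d)^2\big)}{s}\Big)\mathrm{OPT}.$$
Since $d\le3M$, this is the stated bound. ∎
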